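# Trading Probe Bits for Normal Observations in Safe Diagnosis

Claude

*Autonomous unpublished manuscript*

## Abstract

A safe diagnoser learns from normal observations and blames a subsystem only when a fault is certain. It needs few observations if every component is probed, and may need exponentially many if none is. We ask what happens when the probes are *compressed*. Each observation logs $b$ extra bits, computed from the inputs and all internal wires by a fixed memoryless function that is designed without knowing what the components do.

Consider acyclic Boolean systems with $n$ components of fan-in at most three, under unrestricted faults. Let $\Delta$ be the number of bits by which the input distribution falls short of full min-entropy. On every topology, some such function makes $O\big((16n)^{\lceil(\Delta+7)/b\rceil+1}\big)$ observations sufficient for accuracy and confidence $1/2$. We also prove a lower bound against every function. If $b$ and the number of inputs are $n^{o(1)}$, $b/\log n\to\infty$, and $\Delta/b$ tends to a non-integer $\rho$, then the optimal worst-case number of observations is $n^{\lfloor\rho\rfloor+2+o(1)}$. These bounds concern information rather than running time.

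## 1 Introduction

Model-based diagnosis explains a failure by comparing it with a description of correct behavior [2]. When no description is available, one can try to learn it from records of the system working properly. Stern and Juba [1] showed how to do so *safely*, so that every accused subsystem really contains a fault. Their method uses two resources: normal observations, and probes that expose internal wires.

A probe spends one logged bit on one wire. The same bit could instead summarize many wires, as a checksum does. If we may log $b$ bits per run, computed in any way we like, how many normal observations does safe diagnosis need? The difficulty is that the summary must be designed before the behavior of the components is known. Moreover, a safe diagnoser must respect every behavior that reproduces the log, however contrived.

We study this question for acyclic Boolean systems of bounded fan-in, with $n$ components and $\ell$ inputs, and for summaries that are fixed and memoryless. The answer depends on the *deficiency* $\Delta$ of the input distribution. This is $0$ for uniform inputs and is never more than $\ell$.

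**Our first contribution** is an upper bound for every topology (Theorem 1). At constant accuracy, polynomially many observations suffice whenever $b=\Omega(\Delta)$. For arbitrary distributions it is therefore enough to log any constant multiple of $\ell$ bits, however many components there are. For uniform inputs a constant number of bits is enough, although $\Omega(n/\log^4 n)$ ordinary or parity probes can fail.

**Our second contribution**, and the main one, is a lower bound against every summary function, under unrestricted faults (Theorem 2). It determines the worst-case exponent when $\ell+b=n^{o(1)}$, $b/\log n\to\infty$, and $\Delta/b$ tends to a non-integer $\rho$. For fan-in three, the optimal number of observations is then
$$n^{\lfloor\rho\rfloor+2+o(1)}.$$
Each additional $b$ bits of deficiency thus costs one factor of $n$.

**Our third contribution** concerns individual components, when the failed run can be inspected in full (Theorem 3). For inputs of at least logarithmic min-entropy and at constant accuracy, $\Delta+O(\log n)$ logged bits suffice to name a faulty component. With at most $\Delta-1$ bits, no number of observations suffices in the worst case.

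## 2 Background: Safe Diagnosis

Logarithms are in base 2. A *topology* is a directed acyclic graph with $\ell$ Boolean system inputs and $n$ components. Each component has one Boolean output, and some of these are *system outputs*. The topology is known to the diagnoser.

A *behavior* assigns a truth table to every component. Let $T$ be the total number of table entries, so there are $2^T$ behaviors. For fan-in at most three, $T\le 8n$. The *trace* $\mathrm{tr}_g(x)\in\{0,1\}^n$ lists the component outputs under behavior $g$ on input $x$. The correct behavior, denoted $f$, is unknown.

A *run* is a pair $(x,w)\in\{0,1\}^\ell\times\{0,1\}^n$. It is *normal* if $w=\mathrm{tr}_f(x)$. A component is *faulty* in a run if its output contradicts its table in $f$. As in the weak fault model, the number and nature of the faults are unrestricted.

**Definition 1** (Monitor). *A $b$-bit monitor is a function $H:\{0,1\}^\ell\times\{0,1\}^n\to\{0,1\}^b$. The observation of a run $(x,w)$ consists of $x$, the system outputs in $w$, and $H(x,w)$.*

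The monitor is known and does not fail. Ordinary probes are the special case in which $H$ copies $b$ coordinates of $w$.

A behavior is *consistent* if it reproduces all the given normal observations. A diagnoser is *safe* if its conclusions hold whichever consistent behavior is the correct one.

**Definition 2** (Certified Input). *An input is certified if all consistent behaviors give the same system outputs on it.*

The *minimal observed subsystem* of a system output is obtained by walking backwards from it, stopping at system inputs and at other system outputs [1]. Certification is exactly what is needed to blame such a subsystem for every output error.

**Proposition 1.** *If $x$ is certified, then for every run on $x$ with a wrong system output, a safe diagnoser can name a minimal observed subsystem that contains a fault. Otherwise, there is such a run for which no safe diagnoser can report a fault.*

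*Proof.* If $x$ is certified, the diagnoser can find the topologically first wrong system output. The inputs of its minimal observed subsystem are correct, so this subsystem contains a fault. Otherwise, some consistent $g$ has different system outputs from $f$ on $x$. The run $(x,\mathrm{tr}_g(x))$ then has a wrong output, but it is normal under $g$. □

The inputs of the normal observations are drawn independently from an unknown distribution $D$.

**Definition 3** (Deficiency). *For $0\le\Delta\le\ell$, the distribution $D$ has deficiency at most $\Delta$ if $D(x)\le 2^{\Delta-\ell}$ for all $x$.*

We will repeatedly use the following fact.

**Lemma 1** (First Deviation). *Two behaviors have different traces on $x$ iff they differ on an entry that the first one uses on $x$. Such an entry can be determined from $x$ and the two traces.*

*Proof.* At the topologically first component where the traces differ, both behaviors use the same entry and return different values. If the traces are equal, both use the same entries and return the same values. □

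## 3 Diagnosis with a Monitor

### 3.1 Ordinary and Parity Probes

With full probing, an input is certified once every entry it uses has been seen. Among $m+1$ inputs, at most $T$ use an entry that none of the others uses. Hence $m$ observations leave an expected uncertified mass of at most $T/(m+1)$.

The usual way to combine many wires into one is to take their parity. For our purpose this helps very little.

**Proposition 2.** *For all $\ell\ge1$ and $b\ge0$ there are a topology of fan-in two with at most $(\ell b+1)(\ell+1)$ components, and a behavior $f$, such that under every $\mathbb F_2$-affine $b$-bit monitor only previously observed inputs are certified.*

*Proof.* Take $\ell b+1$ chains of length $\ell$. The $i$th component of each chain reads $x_i$ and its predecessor, if it has one. A binary tree merges the chain ends into the system output. Under $f$, every component outputs $0$.

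For $v\in\mathbb F_2^{\ell b+1}$ and $i\le\ell$, consider flipping the $i$th component in the chains selected by $v$. Requiring that each of these $\ell$ flips preserve the monitor value imposes $\ell b$ homogeneous linear equations. Fix a nonzero solution $v$.

Given an input $y$, let the $i$th component of each selected chain indicate whether $x$ and $y$ agree on their first $i$ bits, and let the tree compute OR. This behavior produces the same observation as $f$ on every $x\ne y$, and a different system output on $y$. □

For uniform inputs and $\ell\approx\log^2 n$, even $\Omega(n/\log^4 n)$ parity probes therefore leave a superpolynomial requirement.

Theorem 2 of [1] states a bound that is logarithmic in the size of a subsystem's input domain. The argument given there controls the probability of each unseen pattern, but not their total probability. The case $b=0$ above shows that the dependence can be linear, so we do not use that bound.

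### 3.2 Hashed Probes

An affine monitor that misses a deviation on one input misses it on all inputs. We avoid this by hashing the input together with the trace.

For a tuple $\Gamma$ of behaviors, let $A_\kappa(\Gamma)$ be the set of inputs on which its members produce at least $\kappa+1$ distinct traces, yet all produce the same monitor value.

**Lemma 2** (Rare Aliasing). *For every topology and all integers $r,\kappa,b\ge1$, there is a $b$-bit monitor of circuit size $O(\kappa rT(n+\ell+b)^2)$ such that every $r$-tuple $\Gamma$ satisfies*
$$|A_\kappa(\Gamma)|\le 2^{\ell-b\kappa+1}+rT.$$

*Proof.* Put $d=rT+1$ and $\mu=2^{\ell-b\kappa}$. Let $H(x,w)$ be $b$ bits of the value at $(x,w)$ of a random polynomial of degree less than $(\kappa+1)d$ over $\mathbb F_{2^{n+\ell+b}}$. These values are uniform and $(\kappa+1)d$-wise independent [15]. Horner's rule gives the size bound.

Fix $\Gamma$ and write $A=A_\kappa(\Gamma)$. Any $d$ distinct inputs all lie in $A$ with probability at most $2^{-b\kappa d}$, so $\mathbb E\binom{|A|}{d}\le\mu^d/d!$. If $|A|>2\mu+d-1$, then $\binom{|A|}{d}>(2\mu)^d/d!$. By Markov's inequality this has probability at most $2^{-d}$. A union bound over the $2^{rT}$ tuples shows that $H$ works with probability at least $1/2$. □

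**Theorem 1.** *Fix a topology, $b\ge1$, $\Delta\in[0,\ell]$ and $\epsilon,\delta\in(0,1)$, and let*
$$\kappa=\left\lceil\frac{\min\{\ell,\ \Delta+\log(1/\epsilon)+6\}}{b}\right\rceil .$$
*There is a $b$-bit monitor such that, for every $f$ and every $D$ of deficiency at most $\Delta$,*
$$\left\lceil 20(2T)^{\kappa+1}/\epsilon\right\rceil\cdot\lceil\log(1/\delta)\rceil$$
*normal observations certify inputs of total mass at least $1-\epsilon$, with probability at least $1-\delta$.*

*Proof.* Apply Lemma 2 with $r=2(2T)^\kappa$, and put $m=\lceil20rT/\epsilon\rceil$. We use a leave-one-out argument [8]. Draw $x_1,\dots,x_{m+1}$ from $D$. Let $J$ be the set of indices $j$ such that $x_j$ is not certified by the other $m$ observations. By symmetry, the expected uncertified mass after $m$ observations is $\mathbb E|J|/(m+1)$.

The inputs indexed by $J$ are distinct. For each $j\in J$, choose a behavior $g_j$ that reproduces the other $m$ observations and has a wrong system output on $x_j$.

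*Claim.* In every $J'\subseteq J$ of size $r+1$, at least half of the indices $j$ satisfy $x_j\in A_\kappa\big((g_i)_{i\in J'\setminus\{j\}}\big)$.

Suppose $j$ does not. The other $r$ behaviors all give the correct monitor value on $x_j$, so they have at most $\kappa$ distinct traces there. Each of these differs from $\mathrm{tr}_{g_j}(x_j)$, because its system outputs are correct. For each such trace, Lemma 1 gives one entry that separates $g_j$ from all behaviors having that trace. Thus a list of $\kappa$ entry–value pairs singles out $j$ within $J'$. There are only $(2T)^\kappa=r/2$ such lists, which proves the claim.

Let $N_\Gamma$ be the number of distinct sampled inputs in $A_\kappa(\Gamma)$. If $|J|>r$, choose a random $r$-subset of $J$ and a random index $j$ among the rest. By the claim, $x_j$ lies in the set $A_\kappa$ of the chosen behaviors with probability at least $1/2$. Hence, whether or not $|J|>r$,
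$$|J|\le r+2\max_\Gamma N_\Gamma, \tag{1}$$
where the maximum is over all $r$-tuples of behaviors.

If $2^{\ell-b\kappa+1}\le rT$, then every $N_\Gamma$ is at most $2rT$. Otherwise $b\kappa<\ell$, so $b\kappa\ge\Delta+\log(1/\epsilon)+6$. In this case $D(A_\kappa(\Gamma))\le 4\cdot2^{\Delta-b\kappa}\le\epsilon/16$, and Jensen's inequality gives
$$\mathbb E\max_\Gamma N_\Gamma\le\log\sum_\Gamma\mathbb E\,2^{N_\Gamma}\le rT+(m+1)\log(1+\epsilon/16)\le rT+(m+1)\epsilon/8 .$$

In both cases (1) yields $\mathbb E|J|\le5rT+(m+1)\epsilon/4\le(m+1)\epsilon/2$. So $m$ observations leave uncertified mass at most $\epsilon$ with probability at least $1/2$. Further observations never remove a certification, so $\lceil\log(1/\delta)\rceil$ independent batches suffice. □

**Example.** Take bounded fan-in and $\epsilon=\delta=1/2$. For uniform inputs, a 7-bit monitor makes $O(n^2)$ observations sufficient, even on the topology of Proposition 2. For arbitrary distributions, a monitor with $\lceil0.4\ell\rceil$ bits makes $O(n^4)$ observations sufficient.

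## 4 Limits of Every Monitor

A monitor could exploit the topology, treat different wires differently, or choose where to look according to the input. We now show that in the worst case none of this improves the exponent, in the parameter range of Corollary 1 below.

**Theorem 2.** *There is an absolute constant $C$ with the following property. Let $\ell,b\ge1$, $k\ge0$ and $L=\ell+b$. Let $t\ge L^C$ be a power of two, and suppose that*
$$kb+(4k+3)\log t\le\Delta\le\ell .$$
*Then there is a topology with $\ell$ inputs, one system output, fan-in at most three, and at most $tL^C$ components, for which the following holds. For every $b$-bit monitor there are a behavior $f$ and a distribution $D$ of deficiency at most $\Delta$ such that*
$$m\le (t/2)^{k+2}/L^C$$
*normal observations leave uncertified mass at least $3/4$, with probability at least $7/8$.*

The proof constructs a consistent behavior that is wrong on a given unseen input. This behavior works like a combination lock. Each of its $k$ *lock layers* tests a $t$-valued digit of the input and passes on a signal that the monitor does not notice. Hiding one such layer costs about $b$ bits of deficiency.

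Two further digits are tested at almost no cost in deficiency. So few observed inputs pass the first of these tests that each can receive its own *patch*, a further deviation that restores the monitor value.

### 4.1 The Topology

We first need digits that split every large set of inputs. Given functions $h_j:\{0,1\}^\ell\to\mathbb F_t$, call $\sigma$ *heavy* for $(Y,j)$ if at least $|Y|/(2t)$ members of $Y$ have $h_j(x)=\sigma$. The next lemma is the standard probabilistic construction of an extractor [16].

**Lemma 3** (Splitting). *There are $M=16\ell$ functions $h_1,\dots,h_M$, of total circuit size $O(t\ell^3)$, such that for every $Y\subseteq\{0,1\}^\ell$ with $|Y|\ge16t$, the average over $j$ of the number of heavy values is at least $t/2$.*

*Proof.* Take independent random polynomials of degree less than $16t$ over $\mathbb F_{2^\ell}$, truncated to $\log t$ bits. Fix a set $Y$ of size $16t$ and a set $E\subseteq[M]\times\mathbb F_t$. By Hoeffding's inequality, the fraction of pairs $(j,x)\in[M]\times Y$ with $(j,h_j(x))\in E$ exceeds $|E|/(Mt)+1/4$ with probability at most $e^{-32\ell t}$. There are at most $2^{32\ell t}$ pairs $(Y,E)$, so some choice of polynomials avoids all these events.

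For this choice and $x$ uniform in $Y$, the total variation distance of $h_j(x)$ from uniform is at most $1/4$ on average over $j$. By convexity the same holds for larger $Y$. The fraction of values that are not heavy is at most twice this distance. □

Set
$$B=b+2\log t,\qquad R=64\,bB^2M^4,\qquad S=R^5q,$$
where $q$ is the least power of two that is at least $2R\ell^2$. These quantities, and $k$, are polynomially bounded in $L$. Taking $C$ large therefore ensures $t\ge L^C\ge\max\{16S,\,4kBM,\,128\}$.

Fix distinct $\xi_1,\dots,\xi_{R+1}\in\mathbb F_t$. For $c\in\mathbb F_q$, define the fingerprint $\varphi_c(x)=\sum_i x_ic^{i-1}$. Two distinct inputs have the same fingerprint for fewer than $\ell$ values of $c$.

**Front end.** The topology begins with a circuit that computes the following *indicators*, for all values of their arguments and all $a\in[R+1]$:
$$z(j,\sigma)=[\,h_j(x)=\sigma\,],$$
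$$z_a(j,j',c,\sigma,\tau)=[\,h_j(x)+\xi_ah_{j'}(x)=\sigma\ \text{ and }\ \varphi_c(x)=\tau\,].$$
All behaviors considered below agree on the front end.

**Layers.** The rest of the topology consists of layers. A layer has a list of *ports*, each a tuple of at most three wires, and a number of *lanes*. A lane has one *test component* for each port, which reads that port's wires. A binary tree merges the lane's test components into its *root*. There are two kinds of layers.

- There are $k$ lock layers, each with $B$ lanes. The ports are all pairs consisting of a root of the preceding lock layer and an indicator $z(j,\sigma)$.
- There are $R+1$ patch layers. The ports of patch layer $a$ are all triples consisting of a root of lock layer $k$, a root of patch layer $a-1$, and an indicator $z_a(\cdot)$. The first $R$ patch layers have $R^2$ lanes each. The last has one lane, whose root is the system output.

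Roots of nonexistent layers are omitted, and conditions on them are void. The number of components is $t$ times a fixed polynomial in $L$, as required.

Let $N$ be the number of components in the layers. From now on $w\in\mathbb F_2^N$ lists only their values. Fix any monitor, and write $H_x(w)$ for its value when the input is $x$ and the front end is correct. For $s\in\mathbb F_2^N$, let $f_s$ be the behavior in which the layer components output the constants $s$.

Let $\pi$ be a port and let $v$ be a binary vector indexed by the lanes of its layer. Define $\pi\cdot v\in\mathbb F_2^N$ to mark, in each lane $p$ with $v(p)=1$, the path from the test component of $\pi$ to the root. The map $v\mapsto\pi\cdot v$ is linear and injective.

### 4.2 Deviations that the Monitor Misses

A *context* $(u,j,j')$ consists of a lane $u$ of lock layer $k$ and two indices $j,j'\in[M]$. There are at most $BM^2$ contexts. A *route* is a sequence $(c_1,p_1),\dots,(c_R,p_R)$ of elements of $\mathbb F_q\times[R^2]$.

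Given a context and a route, an input $x$ selects a port $\pi_a(x)$ in each patch layer $a\le R$. This port consists of the root of lane $u$, the root of lane $p_{a-1}$ in the preceding patch layer, and the unique indicator $z_a(j,j',c_a,\cdot,\cdot)$ that is true on $x$.

Cutting a route at $i\in[R]$ gives a *source* $(i,p_{i-1},c_i,p_i)$ and a *continuation* $(c_a,p_a)_{a>i}$. There are at most $S$ sources. The continuation *hides* the source at $(x,w)$ if there are vectors $v_a$ with $v_a(p_a)=1$, for $i<a\le R$, such that
$$H_x\Big(w+\pi_i(x)\cdot e_{p_i}+\sum_{a=i+1}^R\pi_a(x)\cdot v_a\Big)=H_x(w). \tag{2}$$
Here $e_p$ is a unit vector. The conditions $v_a(p_a)=1$ let each layer see that the preceding one has deviated.

Call $(x,w)$ *patchable* if, in every context, some source is hidden at $(x,w)$ by more than half of its continuations.

**Lemma 4** (Patching). *For every $x$, the pair $(x,w)$ is patchable for at least half of all $w$.*

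*Proof.* Fix $x$ and a context. For now also fix a route and $i$. Let $w$ be uniform, let $Z=H_x(w)$, and let $U_a$ be the vector of root values of patch layer $a$. Write $\pi_a=\pi_a(x)$ and
$$\bar w=w+\sum_{a=1}^R\pi_a\cdot U_a .$$
The vector $\bar w$ vanishes at these roots. Since $w\mapsto(\bar w,U_1,\dots,U_R)$ is a linear change of coordinates, its parts are independent and each $U_a$ is uniform.

Let $Q=(U_i(p_i),\dots,U_R(p_R))$. Let $W$ consist of $\bar w$, the vectors $U_1,\dots,U_{i-1}$, and all coordinates of $U_i$ other than $p_i$. Then $Q$ is uniform and independent of $W$. We expand the mutual information $I(Q;Z\mid W)$ by the chain rule, one bit of $Q$ at a time.

The first term is at most $I(U_i;Z\mid\bar w,U_1,\dots,U_{i-1})$. These quantities sum over $i$ to at most $b$, so their average is at most $b/R$.

For $a>i$, put $w_a=w+\pi_a\cdot U_a$. This variable determines $W$ and the earlier bits of $Q$, and it is independent of $U_a$. So the term for $a$ is at most $I(U_a(p_a);Z\mid w_a)$. The definition of $w_a$ does not involve $p_a$. Since the bits of $U_a$ are independent,
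$$\sum_{p}I(U_a(p);Z\mid w_a)\le I(U_a;Z\mid w_a)\le b .$$
The term for $a$ therefore averages at most $b/R^2$ over $p_a$.

Thus $I(Q;Z\mid W)$ averages at most $2b/R$ over a uniform route and a uniform $i$. Let $\gamma$ be the total variation distance from uniform of the conditional law of $Q$ given $(Z,W)$. Pinsker's and Jensen's inequalities give $\mathbb E\gamma\le\sqrt{b/R}$.

The support of that conditional law has uniform measure at least $1-\gamma$. Hence, with conditional probability at least $1-2\gamma$, the bitwise complement of $Q$ lies in the support. When it does, some $w'$ has the same $Z$ and $W$ as $w$ and the complementary $Q$. This $w'$ has exactly the form on the left of (2).

So hiding fails with probability at most $2\sqrt{b/R}$ over $w$, the route and $i$. If at some $w$ no source is hidden by more than half of its continuations, then hiding fails at that $w$ with probability at least $1/2$. The fraction of such $w$ is therefore at most $4\sqrt{b/R}=1/(2BM^2)$. A union bound over the contexts completes the proof. □

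**Lemma 5** (Locking). *There is a set $\Omega$ of patchable pairs, containing at least a quarter of all pairs $(x,w)$, with the following property. For every $(x,w)\in\Omega$ and every lock port $\pi$, some $v\ne0$ satisfies $(x,w+\pi\cdot v)\in\Omega$ and $H_x(w+\pi\cdot v)=H_x(w)$.*

*Proof.* For each lock port $\pi$, partition the pairs $(x,w)$ into classes according to $x$, the coset $\{w+\pi\cdot v: v\in\mathbb F_2^B\}$, and $H_x(w)$. There are at most $kBMt\le t^2/4$ lock ports. The total number of classes is thus at most
$$(t^2/4)\,2^\ell\,2^{N-B}\,2^b=2^{\ell+N}/4 .$$
Start from the patchable pairs, and repeatedly delete a pair that is the only remaining member of some class. Each class causes at most one deletion. By Lemma 4, at least a quarter of all pairs survive. Each survivor has a partner in each of its classes. □

### 4.3 Statistical Analysis

*Proof of Theorem 2.* By averaging, choose $s$ such that $Y_0=\{x:(x,s)\in\Omega\}$ has size at least $2^{\ell-2}$. The correct behavior is $f=f_s$. We say that a layer component *deviates* if its value differs from its value in $s$.

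**A tree of input sets.** We build a tree of depth $k$, starting from the node $(Y_0,s)$. Every node is a pair $(Y,w)$ such that
$$(x,w)\in\Omega\quad\text{and}\quad H_x(w)=H_x(s)\qquad\text{for all }x\in Y. \tag{3}$$
A node at depth $a\ge1$ also has a designated lane in lock layer $a$, whose root deviates in $w$.

To expand a node at depth $a<k$, use Lemma 3 to choose $j$ with at least $t/2$ heavy values. For each heavy $\sigma$, let $\pi$ be the port of lock layer $a+1$ that reads the designated root and $z(j,\sigma)$. Lemma 5 supplies a nonzero $v$ for each $x\in Y$ with $h_j(x)=\sigma$. Take the most common $v$, and let $Y'$ be the set of inputs that received it. Create the child $(Y',w+\pi\cdot v)$, label the edge by $(\pi,v)$, and designate a lane selected by $v$.

The child satisfies (3), and $|Y'|\ge|Y|/(2t\cdot2^B)\ge|Y|/(2^bt^4)$. Every node therefore has
$$|Y|\ge2^{\ell-2-kb}\,t^{-4k}\ge2^{\ell-\Delta}\,t^3/4\ge32t^2, \tag{4}$$
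so Lemma 3 applies throughout. There are at least $(t/2)^k$ leaves, and their input sets are disjoint.

**Cells.** Consider a leaf $(Y,w)$ with designated lane $u$. Apply Lemma 3 to $Y$, then to each heavy part, and average over the second index. This gives $j,j'$ such that at least $t^2/4$ fibers of $x\mapsto(h_j(x),h_{j'}(x))$ in $Y$ have size at least $|Y|/(4t^2)$.

Since $\Omega$ consists of patchable pairs, we can assign to each $x\in Y$ a source that, in context $(u,j,j')$, is hidden at $(x,w)$ by more than half of its continuations. In each large fiber, keep only the inputs with that fiber's most common source. Then keep only the fibers whose source is the most common among these fibers. Call the resulting sets the *cells* of the leaf. They share a single source and lie in distinct fibers.

Each leaf has at least $t^2/(4S)$ cells. By (4), each cell has size at least $|Y|/(4t^2S)\ge2^{\ell-\Delta}$. The total number $K$ of cells satisfies $(t/2)^{k+2}/S\le K\le2^\ell$.

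Let $D$ choose a uniform cell and then a uniform member of it. Its deficiency is at most $\Delta$. Since $m\le K/4$, the cells with no observed input have total mass at least $3/4$. The probability that some cell receives more than $\ell$ observations is at most
$$K(m/K)^{\ell+1}\le2^\ell4^{-\ell-1}\le1/8 .$$
Assume that no cell does, and let $y$ lie in a cell with no observed input. It remains to construct a consistent behavior $g$ whose system output on $y$ is wrong.

**The alternative behavior.** In $g$, a component in a lane's merging tree deviates iff one of its inputs deviates. A test component never deviates unless we *arm* it. An armed test component deviates iff its indicator is true and the roots it reads deviate. To arm $(\pi,v)$ is to arm the test components of $\pi$ in the lanes selected by $v$. If $\pi$ is the only port that fires in its layer, the effect on that layer is to add $\pi\cdot v$.

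Let $(Y,w)$ be the leaf of $y$, with context $(u,j,j')$ and source $(i,p_{i-1},c_i,p_i)$.

1. Arm the labels $(\pi,v)$ on the path to this leaf.

2. Arm $(\pi_i(y),e_{p_i})$, except that this one test component ignores the root of the preceding patch layer. Let $X$ be the set of observed inputs in $Y$ on which its indicator is true. Each $x\in X$ has $\pi_i(x)=\pi_i(y)$.

3. For each $x\in X$, choose a continuation that hides the source at $(x,w)$ and in which every fingerprint $\varphi_{c_a}$ separates $x$ from the other observed inputs in its cell. The second requirement excludes at most a fraction $R\ell^2/q\le1/2$ of the continuations, so one exists. Arm $(\pi_a(x),v_a)$ for $i<a\le R$, with the vectors from (2).

4. For $y$, choose any continuation. Extend it to layer $R+1$ with any $c_{R+1}$ and with $p_{R+1}=1$. Arm $(\pi_a(y),e_{p_a})$ for $i<a\le R+1$.

We first check that these choices do not interfere. Let $x,x'$ be distinct members of $X\cup\{y\}$, and let $a>i$. We claim that the indicator of $\pi_a(x)$ is false on $x'$. If they lie in different cells, their pairs $(h_j,h_{j'})$ differ. They agree on $h_j+\xi_ih_{j'}$, so they disagree on $h_j+\xi_ah_{j'}$. If they lie in the same cell, then both belong to $X$, and the fingerprint separates them.

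Now let $x$ be an observed input. There are three cases.

- *$x\notin Y$.* The lock ports fire down to the last common ancestor $(Y^*,w^*)$ of the leaves of $x$ and $y$. The next indicator is false, and nothing fires afterwards. The layer values are $w^*$, and $H_x(w^*)=H_x(s)$ by (3).
- *$x\in Y\setminus X$.* All armed lock ports fire, but the source does not. The layer values are $w$, and (3) applies again.
- *$x\in X$.* The ports that fire are the armed lock ports, the source, and those armed for $x$ in step 3. By (2) and (3), the monitor value is $H_x(s)$.

In every case the last patch layer is unchanged, so the system output is also correct. Hence $g$ is consistent. On $y$, the ports of step 4 carry the deviation to the system output. Therefore $y$ is not certified. □

We can now combine the two theorems. Let $m^*(n,\ell,b,\Delta)$ be the least $m$ with the following property. Every topology with $\ell$ inputs, at most $n$ components and fan-in at most three has a $b$-bit monitor under which $m$ observations certify half the mass with probability at least $1/2$, for every $f$ and every $D$ of deficiency at most $\Delta$.

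**Corollary 1.** *Let $n\to\infty$, with $\ell+b=n^{o(1)}$ and $b/\log n\to\infty$. If $\Delta/b$ tends to a finite non-integer $\rho$, then*
$$m^*=n^{\lfloor\rho\rfloor+2+o(1)}.$$
*If $\Delta/b\to\infty$, then $m^*=n^{(1+o(1))\Delta/b}$.*

*Proof.* Let $t$ be the largest power of two with $tL^C\le n$. Then $t=n^{1-o(1)}$, and $t\ge L^C$ for large $n$. In the first case, Theorem 2 eventually applies with $k=\lfloor\rho\rfloor$, and Theorem 1 has $\kappa=\lfloor\rho\rfloor+1$. In the second case take $k=\lfloor(\Delta-3\log t)/(b+4\log t)\rfloor$. Both $k$ and $\kappa$ are then $(1+o(1))\Delta/b$. □

In particular, the exponent 4 in the example of Section 3.2 is optimal in this range.

## 5 Identifying Individual Components

Normal operation must be logged cheaply, but a failed system can often be inspected in full. Suppose that we see the entire failed run $(x,w)$, while the normal observations remain compressed. Extending the notion in [1], call a component *surely faulty* if its output in this run contradicts its table under every consistent behavior. Naming such a component requires learning internal values, and here there is a threshold near $b=\Delta$.

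**Theorem 3.** *(a) Suppose that $b\ge\Delta+\log(8T/\epsilon)$ and $\ell-\Delta\ge\log(8T^2/\epsilon)$. Every topology with $T$ entries has a $b$-bit monitor such that the following holds for every $f$ and every $D$ of deficiency at most $\Delta$. After $m\ge(2T/\epsilon)(T+\ln(1/\delta))$ normal observations, with probability at least $1-\delta$, there is a set of inputs of mass at least $1-\epsilon$ on which every abnormal run has a surely faulty component.*

*(b) Suppose that $b+1\le\Delta\le\ell$. There is a topology with $2b+3$ components of fan-in at most two for which the following holds. For every $b$-bit monitor there are $f$, a distribution of deficiency at most $\Delta$, and a single fault that always corrupts the system output, such that no number of normal observations makes any component surely faulty.*

*Proof.* (a) Apply Lemma 2 with $r=2$ and $\kappa=1$. For every $g$,
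$$D(A_1(f,g))\le2^{\Delta-b+1}+2T\cdot2^{\Delta-\ell}\le\epsilon/(2T).$$
Call an entry *common* if $f$ uses it with probability at least $\epsilon/T$. If $g$ differs from $f$ on a common entry, then by Lemma 1 each observation refutes $g$ with probability at least $\epsilon/(2T)$. All such $g$ are refuted except with probability $2^Te^{-m\epsilon/(2T)}\le\delta$.

The inputs on which $f$ uses only common entries have mass at least $1-\epsilon$. In an abnormal run on such an input, the first component that departs from $\mathrm{tr}_f(x)$ contradicts a common entry. It is therefore surely faulty.

(b) Let $b+2$ components output a constant vector $s$, and let a chain of $b+1$ XOR components compute its parity as the system output. Call this behavior $f_s$. Choose $s,s'$ independently and uniformly among the even-weight vectors. On each input, $f_s$ and $f_{s'}$ have equal monitor values with probability at least $2^{-b}$, whereas $s=s'$ has probability $2^{-b-1}$. So some pair $s\ne s'$ gives identical observations on at least a $2^{-b-1}$ fraction of the inputs.

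Let $D$ be uniform on those inputs, and let $f=f_s$. Flip the output of one component at which $s$ and $s'$ differ. This corrupts the system output. The flipped component is healthy under $f_{s'}$, and all the others are healthy under $f_s$. Both behaviors remain consistent forever. □

## 6 Related Work

Stern and Juba [1] introduced safe diagnosis from normal observations, with probes on individual wires. Predicting only where all consistent hypotheses agree goes back to the reliable learning of Rivest and Sloan [3], who learn circuits from a teacher that supplies intermediate concepts. Kivinen [4] proved strong negative results for reliable learning from labels alone, and the case $b=0$ of Proposition 2 is of this kind. Back de Luca and Fountoulakis [9] recently obtained exponential lower bounds for certifying circuits from input–output examples, using alternatives that err on disjoint sets. Our alternatives must also fool an arbitrary $b$-bit function of all their own wires. We are not aware of earlier bounds for this setting.

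El-Yaniv and Wiener [5] study the same prediction rule as perfect selective classification. Its distribution-free behavior is governed by the star number [6; 7], and the set $J$ in the proof of Theorem 1 is a star in that sense. Our results concern how small a monitor can make such sets.

Work on chain-of-thought supervision compares learning from full traces with learning from final answers [10; 11]. There the learner may err with small probability. With that allowance, $O(T/\epsilon)$ observations would suffice here at constant confidence, with no probes at all. The trade-off above is therefore specific to safety.

Zero-aliasing compaction in circuit testing also reduces many wires to a few bits [12; 13], but it assumes that the correct responses are known. The lock in Section 4 resembles the rare triggers used in hardware Trojans [14]. The averaging over layers in Lemma 4 follows the idea of round elimination in communication complexity [17]. The additional work there ensures that gates of fan-in three can propagate the resulting deviation.

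## 7 Conclusion and Discussion

We studied how compressing probes affects the number of normal observations needed for safe diagnosis. The governing quantity is the ratio between the deficiency of the inputs and the number of logged bits, and Corollary 1 gives the optimal exponent in its parameter range. Several restrictions remain.

**Computation.** The monitor of Theorem 1 has polynomial size for constant $\kappa$, but it is larger than the system it watches. Deciding whether an input is certified takes one satisfiability query, and we give no polynomial-time algorithm for it.

**Parameter Range.** Theorem 2 needs the number of components to exceed a fixed polynomial in $\ell+b$. It does not settle systems whose size is close to their number of inputs. When $\Delta/b$ tends to a positive integer $\rho$, our bounds place the exponent between $\rho+1$ and $\rho+2$.

**Restricted Faults.** The undetectable runs in Theorem 2 contain many faulty components. A promise that faults are few might reduce the number of observations needed.

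**Monitors with State.** The hard distribution is chosen after the monitor is fixed. Theorem 2 does not cover monitors with memory or fresh randomness, such as a probe that moves between runs.
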